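# Small Principal Submatrices Give the SDP Bound for Quadratic Optimization Problems with Few Disjoint Frustrated Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract** Kim and Kojima showed that $2\times2$ principal submatrices give the same bound as the SDP (semidefinite programming) relaxation of a quadratic optimization problem whose sign pattern has no frustrated cycle. We prove that if the pattern has at most $k$ vertex-disjoint frustrated cycles, then principal submatrices of order $2+O(k\log(k+1))$ give exactly the SDP bound. The order is independent of the numbers of variables and constraints, and is best possible up to the logarithmic factor. The theorem covers patterns with $k=1$ for which chordal decomposition and the removal of frustrated cycles both lead to blocks of order $\Omega(\sqrt n)$. We also prove a converse for every sign pattern of the quadratic terms, with the linear terms unrestricted. If any data-independent formulation with finitely many semidefinite blocks of order at most $d$ attains the SDP bound, then so do the principal submatrices of order $d$.

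**Key words.** Nonconvex quadratic optimization problem, semidefinite programming relaxation, sign pattern, factor width, odd cycle packing, semidefinite extension degree

## 1 Introduction

This paper studies when the large matrix inequality in the SDP relaxation of a quadratic optimization problem (QOP) can be replaced by small ones without changing the bound.

Extending a result of Zhang [24], Kim and Kojima [17] considered QOPs whose data matrices have nonpositive off-diagonal elements after a common change of signs of the variables. They proved that the SDP relaxation is exact for this class. They also proved that it retains its strength when only the $2\times2$ principal submatrices are required to be positive semidefinite, which gives a second order cone program (SOCP). Their condition excludes *frustrated cycles*, that is, cycles in the sparsity graph with an odd number of positive elements. They remarked that it is restrictive, and proposed fixing a few variables so that it holds in the remaining problem.

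The first of these results has been extended in many directions; see Sojoudi and Lavaei [22] and, recently, Kojima, Kim and Arima [18]. We pursue the second. Two standard devices give small blocks in the presence of frustrated cycles. Chordal decomposition [2, 14] gives blocks of order one more than the treewidth. Alternatively, if deleting $a$ indices destroys all frustrated cycles, a Schur complement gives blocks of order $a+2$. Beyond these, Tanigawa [23] showed that for signed graphs without an odd-$K_4$ minor, the associated matrix completion problem can be tested cycle by cycle. For arbitrary data, small principal submatrices give only an approximation [6]. The sparse cuts of [16] recover the SDP bound, but a cut may involve the whole sparsity pattern. On the negative side, Fawzi [12] proved that the $3\times3$ semidefinite cone has no SOCP representation, and Averkov [3] obtained lower bounds for larger blocks.

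We have two aims. The first is to extend the Kim–Kojima theorem from no frustrated cycles to few *disjoint* ones. This parameter is the signed version of the odd cycle packing number, which governs integer programs with bounded subdeterminants and two nonzeros per row [13]. If all edges may carry both signs, the Erdős–Pósa theorem [11] and the Schur complement give blocks of order $O(k\log k)$, where $k\ge2$ bounds the number of disjoint cycles. For general sign patterns this argument fails. Frustrated cycles can meet pairwise while no bounded set of vertices meets them all [20]. Theorem 3.1 shows that the bound on the block order holds nevertheless.

The second aim is to show that principal submatrices cannot be improved upon. When the linear terms are unrestricted, Theorem 4.2 identifies the smallest block order among all data-independent formulations, for every sign pattern. Both theorems compare relaxations with the SDP relaxation, which need not be exact for the QOP when frustrated cycles are present.

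The proof of Theorem 3.1 conditions a locally semidefinite matrix on a few indices, as in the correlation rounding of Barak, Raghavendra and Steurer [4]. Such arguments normally leave an error that shrinks as more indices are used. We remove the error by allowing noisy observations, charging for their information content, and discarding most of them by spectral sparsification [5, 10]. We also use nets on shortest paths, as in [1]. The proof of Theorem 4.2 starts from the factorization of lifts in [15] and uses a local expansion in the manner of Scheiderer [21].

Section 2 introduces the relaxations and sign patterns. Section 3 proves the upper bound, and Section 4 proves the converse. Section 5 discusses consequences and remaining questions.

We write $\mathcal S^n$ and $\mathcal S^n_+$ for the symmetric and the positive semidefinite matrices of order $n$, and $A\bullet B=\sum_{i,j}A_{ij}B_{ij}$. The principal submatrix of $X$ on an index set $S$ is $X_S$. Norms are Euclidean for vectors and spectral for matrices, and logarithms are natural. We use the elementary inequality

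$$\left\|\frac z{\|z\|}-\frac{z'}{\|z'\|}\right\|\le\frac{2\|z-z'\|}{\max\{\|z\|,\|z'\|\}}\qquad(z,z'\ne0).\tag{1}$$

## 2 A general QOP and its relaxations by principal submatrices

We take the QOP in the form used in [17]:

$$\left.\begin{array}{ll}\text{minimize}&x^TQ_0x+2q_0^Tx\\ \text{subject to}&x^TQ_px+2q_p^Tx+\gamma_p\le0\ (1\le p\le m),\quad(x_1^2,\dots,x_n^2)\in\mathcal F,\end{array}\right\}\tag{2}$$

where $\mathcal F$ is closed and convex. Put $\gamma_0=0$ and

$$M_p=\begin{pmatrix}\gamma_p&q_p^T\\q_p&Q_p\end{pmatrix},$$

with rows and columns indexed by $0,\dots,n$. The SDP relaxation is

$$\left.\begin{array}{ll}\text{minimize}&M_0\bullet X\\ \text{subject to}&M_p\bullet X\le0\ (1\le p\le m),\quad(X_{11},\dots,X_{nn})\in\mathcal F,\\&X_{00}=1,\quad X\succeq0.\end{array}\right\}\tag{3}$$

A symmetric matrix $X$ is *$d$-locally positive semidefinite* if $X_S\succeq0$ whenever $|S|\le d$. We define *$d$-locally positive definite* in the same way. The *relaxation of order $d$* is (3) with $X\succeq0$ replaced by $d$-local positive semidefiniteness. For $d=2$ it is an SOCP relaxation.

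A matrix has *factor width* at most $d$ if it is a sum of positive semidefinite matrices, each vanishing outside a principal submatrix of order at most $d$ [8]. These matrices form a closed convex cone, dual to the cone of $d$-locally positive semidefinite matrices.

**Definition 2.1.** A *sign pattern* $\Sigma$ on a finite set $V$ is a graph whose edges have signs $\pm1$. A pair of vertices may be joined by one edge of each sign.

- A symmetric matrix $M$ *conforms* to $\Sigma$ if, whenever $i\ne j$ and $M_{ij}\ne0$, there is an edge $ij$ of sign $-\operatorname{sign}M_{ij}$.
- A cycle, always with at least three vertices, is *frustrated* if the product of its signs is $-1$. The largest number of vertex-disjoint frustrated cycles is $\nu(\Sigma)$.
- The *width* $\operatorname{wd}(\Sigma)$ is the least $d\ge1$ such that every conforming positive semidefinite matrix has factor width at most $d$.

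The uniformly almost OD-nonpositive families of [17] conform to patterns with $\nu(\Sigma)=0$.

**Lemma 2.2.** *Let $d\ge\operatorname{wd}(\Sigma)$ and let $X$ be $d$-locally positive semidefinite. Then there is $X'\succeq0$ with the same diagonal as $X$ such that $M\bullet X'\le M\bullet X$ for every conforming $M$. Hence the relaxation of order $d$ has the same optimal value as (3) whenever $M_0,\dots,M_m$ conform to $\Sigma$.*

*Proof:* Let $\mathcal P$ be the polyhedral cone of conforming matrices. It contains the identity, so $(\mathcal P\cap\mathcal S_+)^*=\mathcal S_++\mathcal P^*$. By the definition of the width, $X$ belongs to this cone. Write $X=X'+N$ with $X'\succeq0$ and $N\in\mathcal P^*$. Since $\mathcal P$ contains all diagonal matrices, $N$ has zero diagonal. ▮

**Lemma 2.3.** *If $M\succeq0$ and $M_{V\setminus A}$ has factor width at most $d$, then $M$ has factor width at most $d+|A|$.*

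*Proof:* Let $y$ denote the variables in $A$ and $x$ the others. Completing the square writes the quadratic form of $M$ as

$$(x+Hy)^TM_{V\setminus A}(x+Hy)+y^TNy$$

for some $H$ and some $N\succeq0$. Now insert the decomposition of $M_{V\setminus A}$. ▮

## 3 A class of QOPs whose SDP relaxation needs only small blocks

**Theorem 3.1.** *There is an absolute constant $C$ such that every sign pattern with $\nu(\Sigma)\le k$ satisfies*

$$\operatorname{wd}(\Sigma)\le2+Ck\log(k+1).$$

*Thus, if $M_0,\dots,M_m$ conform to $\Sigma$, the relaxation of any order $d\ge2+Ck\log(k+1)$ has the same optimal value as (3). If only $Q_0,\dots,Q_m$ are required to conform, the same holds for $d\ge3+Ck\log(k+1)$.*

The last two assertions follow from the first by Lemma 2.2. For the last one, join the index $0$ to all others by edges of both signs and apply Lemma 2.3 with $A=\{0\}$.

Until the end of Section 3.4, fix a conforming matrix $M\succeq0$. Let $G=(V,E)$ be the simple graph of its nonzero off-diagonal elements, with signs $\sigma_{ij}=-\operatorname{sign}M_{ij}$. Then $\nu(G)\le k$. By duality, we must prove that $M\bullet X\ge0$ for every $d$-locally positive semidefinite $X$, for a suitable $d$.

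### 3.1 An energy inequality

For a $2$-locally positive definite matrix $Y$ and an edge $ij$, put

$$c_{ij}=|M_{ij}|\sqrt{Y_{ii}Y_{jj}},\qquad\ell_{ij}=\left(2-\frac{2\sigma_{ij}Y_{ij}}{\sqrt{Y_{ii}Y_{jj}}}\right)^{1/2}>0.$$

Define

$$\mathcal E(Y)=\sum_{ij\in E}c_{ij}\ell_{ij}^2,\qquad\Psi(Y)=\min_\psi\sum_{ij\in E}c_{ij}\|\psi_i-\sigma_{ij}\psi_j\|^2.$$

The minimum is over unit vectors $\psi_v$ $(v\in V)$ in a Euclidean space, which we may take to be $\mathbb R^V$. The function $\Psi$ is continuous and depends only on the diagonal. It also satisfies

$$Y'_{vv}\le\lambda Y_{vv}\ (v\in V)\quad\Longrightarrow\quad\Psi(Y')\le\lambda\Psi(Y).\tag{4}$$

**Lemma 3.2.** $M\bullet Y\ge\mathcal E(Y)-\Psi(Y)$.

*Proof:* Let $b=\sum_vM_{vv}Y_{vv}-2\sum_{ij\in E}c_{ij}$. Direct expansion gives $M\bullet Y=b+\mathcal E(Y)$. Let $\psi$ attain $\Psi(Y)$, and let $Y'$ be the Gram matrix of the vectors $\sqrt{Y_{vv}}\,\psi_v$. The same expansion gives $0\le M\bullet Y'=b+\Psi(Y)$. ▮

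If $k=0$, there are signs $\psi_v=\pm1$ with $\psi_i=\sigma_{ij}\psi_j$ on every edge. Then $\Psi=0$, and Lemma 3.2 applied to $X+\varepsilon I$ proves the theorem with $d=2$. This is the argument of [17]. From now on, $k\ge1$.

### 3.2 Conditioning on noisy observations

Let $X$ be $d$-locally positive definite. Let $w\in\mathbb R^V_+$ have support $A$ with $|A|\le d-2$, and put $W=\operatorname{Diag}(w)$. Define

$$X^w=X-XW^{1/2}\bigl(I+W^{1/2}XW^{1/2}\bigr)^{-1}W^{1/2}X,$$

$$L_X(w)=\log\det\bigl(I+W^{1/2}XW^{1/2}\bigr).$$

If $X$ were a Gaussian covariance matrix, $X^w$ would be the covariance after observing each coordinate $a\in A$ with noise variance $1/w_a$. The definitions need only $W^{1/2}XW^{1/2}\succeq0$, which holds because $X_A\succ0$. They are continuous in $w$, and

$$X-X^w\succeq0\tag{5}$$

even when $X$ itself is indefinite.

For every $S\supseteq A$ with $X_S\succ0$, the Woodbury identity gives

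$$(X^w)_S=(X_S^{-1}+W_S)^{-1},\qquad L_X(w)=\log\det X_S+\log\det(X_S^{-1}+W_S).\tag{6}$$

In particular, $X^w$ is $(d-|A|)$-locally positive definite. Suppose that $u\ge0$ and that the supports of $w$ and $u$ have total size at most $d-2$. Applying (6) to their union together with two arbitrary indices gives

$$(X^w)^u=X^{w+u},\qquad L_X(w+u)=L_X(w)+L_{X^w}(u).\tag{7}$$

We use the following theorem of Cohen, Nelson and Woodruff [10], with the error fixed at $1/2$. It is a stable-rank version of [5].

**Theorem 3.3.** ([10]) *There is an absolute constant $C_0\ge1$ with the following property. Let $t\ge1$, and let the finite sum $B=\sum_ab_ab_a^T$ satisfy $\|B\|\le1$ and $\operatorname{tr}B\le t$. Then there are $\lambda_a\ge0$, at most $C_0t$ of them nonzero, such that $\|\sum_a\lambda_ab_ab_a^T-B\|\le1/2$.*

**Lemma 3.4.** *Suppose that $\sum_aw_aX^w_{aa}\le t$, where $t\ge1$. Then there is $w'\ge0$, supported on at most $C_0t$ indices of $A$, such that*

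$$\Psi(X^{w'})\le2\Psi(X^w),\qquad L_X(w')\le L_X(w)+C_0t.$$

*Proof:* Let $P=X_A^{-1}+W_A$ and $b_a=\sqrt{w_a}\,P^{-1/2}e_a$ for $a\in A$. Then $B=P^{-1/2}W_AP^{-1/2}\preceq I$, and $\operatorname{tr}B\le t$ by (6). Take $\lambda$ from Theorem 3.3, and put

$$w'_a=\lambda_aw_a,\qquad W'=\operatorname{Diag}(w'),\qquad B'=\sum_a\lambda_ab_ab_a^T.$$

Then $W'_A-W_A\succeq-P/2$.

Let $v\in V$, $S=A\cup\{v\}$ and $\widehat P=X_S^{-1}+W_S$. By (6), the principal submatrix of $\widehat P^{-1}$ on $A$ is $P^{-1}$. Thus $P$ is the Schur complement of $\widehat P$ onto $A$, and $\widehat P$ dominates $P$ padded with zeros. It follows that

$$X_S^{-1}+W'_S=\widehat P+W'_S-W_S\succeq\widehat P/2.$$

Hence $X^{w'}_{vv}\le2X^w_{vv}$, and (4) gives the first inequality.

Finally, $L_X(w')-L_X(w)=\log\det(I+B'-B)$. The matrix $B'-B$ has at most $\operatorname{rank}B'\le C_0t$ positive eigenvalues, each at most $1/2$. This gives the second inequality. ▮

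### 3.3 Reducing $\Psi$ by a constant factor

The next lemma treats graphs in which all frustrated cycles are long.

**Lemma 3.5.** *Let $H$ be a simple signed graph with $\nu(H)\le k$ and positive edge lengths $\ell_{ij}$. Suppose that every frustrated cycle has length greater than $R>0$. Then there are unit vectors $\psi_v$ such that, on every edge,*

$$\|\psi_i-\sigma_{ij}\psi_j\|\le\frac{30\log(24k)}R\,\ell_{ij}.$$

*Proof:* Scale the lengths so that $R=6$. A closed walk of sign $-1$ contains a frustrated cycle, because the edges it uses an odd number of times split into cycles.

Put $H_1=H$. As long as possible, choose a shortest frustrated cycle $\Gamma_r$ of $H_r$, and delete its vertices to obtain $H_{r+1}$. The process stops after $\tau\le k$ steps. Write $\operatorname{dist}_r$ for the distance in $H_r$. Let $D_r(v)$ be the distance in $H$ from $v$ to $\Gamma_1\cup\dots\cup\Gamma_r$, with $D_0=\infty$.

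On $\Gamma_r$, the distance $\operatorname{dist}_r$ equals the distance along the cycle. Otherwise a path shorter than both arcs would form, with one of them, a closed walk of sign $-1$ shorter than $\Gamma_r$.

Choose a maximal set $N_r$ of vertices of $\Gamma_r$ with pairwise distances greater than $1$. For $a\in N_r$ and $v\in H_r$, define

$$h_a(v)=\min\bigl\{\max\{0,\,3-\operatorname{dist}_r(v,a)\},\ D_{r-1}(v)\bigr\}.$$

Put $h_a=0$ outside $H_r$. Where $h_a(v)>0$, let $\varepsilon_a(v)$ be the sign of a fixed shortest path from $a$ to $v$ in $H_r$. Set $f_a=\varepsilon_ah_a$, with value zero elsewhere.

We need one more function. Since $H_{\tau+1}$ has no frustrated cycle, it has vertex signs $\varepsilon_*$ with $\varepsilon_*(i)=\sigma_{ij}\varepsilon_*(j)$ on its edges. Put $f_*=\varepsilon_*\min\{1,D_\tau\}$ on $H_{\tau+1}$, and $f_*=0$ elsewhere. These functions have three properties.

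(a) *Each function $f$ satisfies $|f(i)-\sigma_{ij}f(j)|\le\ell_{ij}$ on every edge.* This is clear for $f_*$. For $a\in N_r$, we have $|h_a(i)-h_a(j)|\le\ell_{ij}$ on every edge; on edges leaving $H_r$ this follows from $h_a\le D_{r-1}$. It remains to consider an edge with $h_a(i),h_a(j)>0$ and $\varepsilon_a(i)\ne\sigma_{ij}\varepsilon_a(j)$. This edge and the two shortest paths form a closed walk of sign $-1$, whose length exceeds $6$. Hence

$$h_a(i)+h_a(j)\le6-\operatorname{dist}_r(i,a)-\operatorname{dist}_r(j,a)<\ell_{ij}.$$

(b) *At each vertex $v$, some function has absolute value at least $1$.* If $D_\tau(v)\ge1$, use $f_*$. Otherwise take the first $r$ with $D_r(v)<1$. Then $D_{r-1}(v)\ge1$, so a shortest path from $v$ to $\Gamma_r$ lies in $H_r$. Some $a\in N_r$ therefore has $\operatorname{dist}_r(v,a)<2$, and $h_a(v)\ge1$.

(c) *At each vertex, at most $12k$ functions are nonzero.* For fixed $r$, the points $a\in N_r$ with $h_a(v)>0$ have pairwise distances between $1$ and $6$, strictly, along $\Gamma_r$. There are at most $11$ of them, and $11k+1\le12k$.

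Put $\kappa=\log(24k)$. Let $z_v$ have coordinates $\operatorname{sign}(f(v))|f(v)|^\kappa$, one for each function $f$. For an edge $ij$, put $b_f=\max\{|f(i)|,|f(j)|\}$. By (b), $\sum_fb_f^{2\kappa}\ge1$. By (c), at most $24k$ of the $b_f$ are nonzero. Property (a) and Hölder's inequality now give

$$\begin{aligned}\|z_i-\sigma_{ij}z_j\|^2&\le\kappa^2\ell_{ij}^2\sum_fb_f^{2\kappa-2}\le\kappa^2\ell_{ij}^2(24k)^{1/\kappa}\sum_fb_f^{2\kappa}\\&\le2e\,\kappa^2\ell_{ij}^2\max\{\|z_i\|,\|z_j\|\}^2.\end{aligned}$$

By (1), the vectors $\psi_v=z_v/\|z_v\|$ satisfy $\|\psi_i-\sigma_{ij}\psi_j\|\le5\kappa\ell_{ij}$. Undoing the scaling proves the lemma. ▮

Short frustrated cycles are handled by conditioning. For $0<\theta\le1/2$, put

$$\delta=\frac\theta2e^{-1/\theta},\qquad R=\frac{30\log(24k)}\theta,\qquad h=\left\lceil\frac{kR}\delta\right\rceil,\qquad t=h\log(1+\delta^{-2}).\tag{8}$$

**Lemma 3.6.** *If $Y$ is $(h+2)$-locally positive definite, there is $u\ge0$, supported on at most $h$ indices, such that*

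$$L_Y(u)\le t,\qquad\Psi(Y^u)\le128\,\theta^2\mathcal E(Y).$$

*Proof:* For a positive diagonal matrix $D$, replacing $(Y,M,u)$ by $(DYD,\,D^{-1}MD^{-1},\,D^{-2}u)$ changes none of these quantities. We may therefore assume that $Y$ has unit diagonal. Give $G$ the edge lengths $\ell_{ij}$ determined by $Y$.

Choose a maximal family of vertex-disjoint frustrated cycles of length at most $R$, and let $T$ be the set of their vertices. There are at most $k$ such cycles. On each, choose a maximal set of vertices with pairwise distances greater than $\delta$ along the cycle. The union $A$ of these sets has at most $h$ elements, and every vertex of $T$ is within distance $\delta$ of $A$.

Put $u=\delta^{-2}$ on $A$ and $u=0$ elsewhere. Hadamard's inequality gives $L_Y(u)\le t$.

Let $s_v=\sqrt{Y^u_{vv}}\in(0,1]$. By (5), $Y-Y^u$ is the Gram matrix of vectors $g_v$, and $\|g_v\|^2=1-s_v^2$. Since $Y^u$ is $2$-locally positive definite,

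$$\ell_{ij}^2=\|g_i-\sigma_{ij}g_j\|^2+s_i^2+s_j^2-2\sigma_{ij}Y^u_{ij}\ge\|g_i-\sigma_{ij}g_j\|^2+(s_i-s_j)^2.\tag{9}$$

By (6), $s_a\le\delta$ for $a\in A$. Thus (9) gives $s_v\le2\delta$ on $T$.

Every frustrated cycle of $G-T$ has length greater than $R$. Lemma 3.5 gives unit vectors $\psi_v$ on $V\setminus T$ with $\|\psi_i-\sigma_{ij}\psi_j\|\le\theta\ell_{ij}$ on the edges of $G-T$. Set $\psi_v=0$ on $T$. We interpolate between $g$ and $\psi$ by defining

$$\alpha_v=\min\Bigl\{1,\max\Bigl\{0,\ \theta\log\frac{s_v}{2\delta}\Bigr\}\Bigr\},\qquad z_v=\bigl((1-\alpha_v)g_v,\ \alpha_v\psi_v\bigr).$$

We have $\alpha_v=0$ on $T$, and $\alpha_v=1$ when $s_v\ge\theta$. So $\|g_v\|^2\ge3/4$ whenever $\alpha_v<1$, and $\|\psi_v\|=1$ whenever $\alpha_v>0$. Consequently $\|z_v\|\ge1/2$.

Consider an edge $ij$ with $s_i\le s_j$, and write $\sigma=\sigma_{ij}$. The inequality $|\log s-\log s'|\le|s-s'|/\sqrt{ss'}$ and (9) give

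$$\sqrt{s_is_j}\,|\alpha_i-\alpha_j|\le\theta\ell_{ij}.\tag{10}$$

The two components of $z_i-\sigma z_j$ are

$$(\alpha_j-\alpha_i)g_i+(1-\alpha_j)(g_i-\sigma g_j)\qquad\text{and}\qquad\alpha_i(\psi_i-\sigma\psi_j)-\sigma(\alpha_j-\alpha_i)\psi_j.$$

After multiplication by $\sqrt{s_is_j}$, each of these four terms has norm at most $\theta\ell_{ij}$:

- For the first and fourth terms, this follows from (10).
- The second term vanishes unless $s_i\le s_j<\theta$, in which case (9) applies.
- The third term vanishes unless $\alpha_i>0$, in which case both endpoints lie outside $T$.

Hence $s_is_j\|z_i-\sigma z_j\|^2\le8\theta^2\ell_{ij}^2$. By (1), the unit vectors $\varphi_v=z_v/\|z_v\|$ satisfy

$$s_is_j\|\varphi_i-\sigma_{ij}\varphi_j\|^2\le128\,\theta^2\ell_{ij}^2.$$

Multiply by $|M_{ij}|$ and sum over the edges. ▮

### 3.4 Proof of Theorem 3.1

Repeated use of Lemma 3.6 would drive $\Psi$ to zero, but each use consumes up to $h$ indices. Lemma 3.4 recovers those indices at a bounded cost. We combine the two lemmas in an extremal argument.

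Fix the absolute constant $\theta$ by $128\,\theta^2=e^{-C_0-2}$. Take $h$ and $t$ from (8), and set

$$d=\lfloor C_0t\rfloor+h+2.$$

Then $d\le2+Ck\log(k+1)$ for an absolute constant $C$.

Suppose that a $d$-locally positive semidefinite $X$ has $M\bullet X<0$. After adding a small multiple of the identity, we may assume that $X$ is $d$-locally positive definite and that $M\bullet X=-\gamma<0$.

Let $\Omega$ be the closed set of vectors $w\ge0$ with at most $d-2$ nonzero coordinates. For $w\in\Omega$, (5) and $M\succeq0$ give $M\bullet X^w\le-\gamma$. Lemma 3.2 then yields

$$\Psi(X^w)\ge\mathcal E(X^w)+\gamma.\tag{11}$$

Define

$$\Phi(w)=\log\Psi(X^w)+\frac{L_X(w)}t\qquad(w\in\Omega).$$

This function is continuous. It tends to infinity with $\|w\|$, because $\Psi(X^w)\ge\gamma$ and $L_X(w)\ge\log(1+\sum_aw_aX_{aa})$. Let $w$ be a minimizer.

For $0<\lambda<1$, (6) gives $X^{\lambda w}_{vv}\le X^w_{vv}/\lambda$ for all $v$. By (4) and minimality,

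$$0\le\Phi(\lambda w)-\Phi(w)\le-\log\lambda-\frac{L_X(w)-L_X(\lambda w)}t.$$

Divide by $1-\lambda$ and let $\lambda\uparrow1$. By (6), the derivative of $L_X(\lambda w)$ at $\lambda=1$ is $\sum_aw_aX^w_{aa}$. We obtain

$$\sum_aw_aX^w_{aa}\le t.$$

Lemma 3.4 now supplies $w'$, with at most $\lfloor C_0t\rfloor$ nonzero coordinates, such that

$$\Phi(w')\le\Phi(w)+\log2+C_0.$$

The matrix $Y=X^{w'}$ is $(h+2)$-locally positive definite. Take $u$ from Lemma 3.6. Then $w'+u\in\Omega$. By (7) and (11),

$$\Psi(X^{w'+u})\le e^{-C_0-2}\,\Psi(X^{w'}),\qquad L_X(w'+u)\le L_X(w')+t.$$

Therefore

$$\Phi(w'+u)\le\Phi(w')-C_0-1\le\Phi(w)+\log2-1<\Phi(w).$$

This contradicts the choice of $w$. Thus $M\bullet X\ge0$ for every $d$-locally positive semidefinite $X$, and $M$ has factor width at most $d$. ▮

### 3.5 Examples and an extension

**Example 3.7.** Take the $N\times N$ grid, $N\ge3$, with all edges of sign $+1$. For each $i$, add an edge of sign $-1$ from $(i,1)$ to $(N+1-i,N)$. This is a version of the example of Lovász and Schrijver described in [20].

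The graph is embedded in a Möbius strip, and its frustrated cycles are the one-sided cycles. Any two of them meet, so $\nu=1$. On the other hand, the treewidth is at least $N$. Moreover, deleting fewer than $\lfloor N/2\rfloor$ vertices leaves intact a column and a pair of distinct rows $i$ and $N+1-i$. Together with an added edge, these contain a frustrated cycle.

Both standard devices therefore give blocks of order $\Omega(\sqrt n)$, where $n=N^2$. Theorem 3.1 gives an absolute constant.

**Example 3.8.** Take the complete graph on $3k+2$ vertices with all signs $-1$. Then $\nu=k$. The all-ones matrix conforms to this pattern. It has rank one and full support, so its factor width is $3k+2$. Thus Theorem 3.1 is best possible up to the logarithmic factor.

The theorem can also be combined with chordal decomposition. The decompositions below have the form studied for odd cycles in [9].

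**Corollary 3.9.** *Suppose that $\Sigma$ has a tree decomposition with bags $B_r$ and subsets $A_r\subseteq B_r$ such that, for every $r$:*

- *$|A_r|\le a$;*
- *the pattern induced on $B_r\setminus A_r$ has at most $k$ vertex-disjoint frustrated cycles;*
- *every other bag contains at most one vertex of $B_r\setminus A_r$.*

*Then $\operatorname{wd}(\Sigma)\le a+2+Ck\log(k+1)$.*

*Proof:* A positive semidefinite matrix whose sparsity graph has a tree decomposition is a sum of positive semidefinite matrices supported on the bags [2]. Write a conforming $M\succeq0$ as such a sum $\sum_rM^{(r)}$. For distinct $i,j\in B_r\setminus A_r$, only $M^{(r)}$ contributes to $M_{ij}$. Its submatrix on $B_r\setminus A_r$ therefore conforms to the induced pattern. Apply Theorem 3.1 and Lemma 2.3 to each summand. ▮

## 4 Optimality of principal submatrices

Auxiliary variables might allow smaller blocks than principal submatrices do. We show that this does not happen when the linear terms are unrestricted. In this section, $\Sigma$ is any sign pattern on $\{1,\dots,n\}$. A *$\Sigma$-QOP* is a problem (2) in which $Q_0,\dots,Q_m$ conform to $\Sigma$, with arbitrary $q_p$ and $\gamma_p$.

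**Definition 4.1.** A *formulation of block order $d$* is a set

$$\mathcal C=\pi(\mathcal L\cap\mathcal K)\subseteq\{X\in\mathcal S^{1+n}:X_{00}=1\}$$

that contains $(1;x)(1;x)^T$ for every $x\in\mathbb R^n$. Here $\mathcal K$ is a finite product of positive semidefinite cones of orders at most $d$, $\mathcal L$ is an affine subspace, and $\pi$ is an affine map. The formulation *attains the SDP bound* on a QOP if replacing $X\succeq0$ by $X\in\mathcal C$ leaves the optimal value of (3) unchanged.

The set $\mathcal C$ may depend on $\Sigma$, but not on the numerical data. The number of blocks is unrestricted.

**Theorem 4.2.** *For $d\ge2$, the following are equivalent.*

*(i) Some formulation of block order $d$ attains the SDP bound on every $\Sigma$-QOP.*

*(ii) $d\ge\operatorname{wd}(\Sigma)+1$.*

*(iii) The relaxation of order $d$ attains the SDP bound on every $\Sigma$-QOP.*

*Proof:* Lemmas 2.2 and 2.3 show that (ii) implies (iii), and (iii) is a special case of (i).

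Assume (i). Replace $\mathcal K$ by its smallest face containing $\mathcal L\cap\mathcal K$. This face is again a product of semidefinite cones of orders at most $d$. We may thus assume that $\mathcal L$ meets the interior of $\mathcal K$.

By semialgebraic choice [7], there is a semialgebraic map $x\mapsto(Z_j(x))_j\in\mathcal L\cap\mathcal K$ whose image under $\pi$ is $(1;x)(1;x)^T$. List the columns of all the matrices $Z_j(x)^{1/2}$ as $\beta_l(x)$, and let $j(l)$ be the block of the $l$th column.

Semialgebraic functions are continuously differentiable on a dense open set. Hence there is an open ball on which every $\beta_l$ is continuously differentiable and is either identically zero or nowhere zero. Discard the zero columns and fix a point $b$ in this ball. Let $J_l$ be the Jacobian of $\beta_l$ at $b$, and put

$$U_l=J_l^T\bigl(\beta_l(b)^\perp\bigr)\subseteq\mathbb R^n.$$

These finitely many subspaces have dimension at most $d-1$.

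Let $Q\succeq0$ conform to $\Sigma$. The unconstrained minimization of $x^TQx-2b^TQx$ is a $\Sigma$-QOP with SDP value $-b^TQb$. By (i), the linearization of $(x-b)^TQ(x-b)$ is nonnegative on $\mathcal C$. Conic duality under Slater's condition gives $a\ge0$ and matrices $A_j\succeq0$ such that, for $x$ in the ball,

$$(x-b)^TQ(x-b)=a+\sum_jA_j\bullet Z_j(x)=a+\sum_l\bigl\|A_{j(l)}^{1/2}\beta_l(x)\bigr\|^2.$$

Setting $x=b$ shows that $a=0$ and $A_{j(l)}\beta_l(b)=0$. Now put $x=b+\varepsilon y$, divide by $\varepsilon^2$, and let $\varepsilon\to0$. We obtain

$$Q=\sum_lJ_l^TA_{j(l)}J_l.$$

The $l$th summand is positive semidefinite and has range in $U_l$. The subspaces $U_l$ do not depend on $Q$.

It remains to pass to coordinate subspaces. Let $D_\varepsilon=\operatorname{Diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)$ with $\varepsilon>0$. The matrix $D_\varepsilon^{-1}QD_\varepsilon^{-1}$ also conforms to $\Sigma$. Applying the preceding decomposition to it gives

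$$Q=\sum_lQ_l(\varepsilon),\qquad0\preceq Q_l(\varepsilon)\preceq Q,\qquad\operatorname{range}Q_l(\varepsilon)\subseteq D_\varepsilon U_l.$$

Choose a basis of $U_l$ whose vectors have their first nonzero coordinates in distinct positions. As $\varepsilon\downarrow0$, the subspace $D_\varepsilon U_l$ converges to the coordinate subspace on these positions, of which there are at most $d-1$. The summands are bounded, so they converge along a subsequence. Their limits show that $Q$ has factor width at most $d-1$. This proves (ii). ▮

Theorems 3.1 and 4.2, together with Example 3.8, give the following bounds.

**Corollary 4.3.** *Let $d(k)$ be the least $d$ such that every pattern with $\nu(\Sigma)\le k$ has a formulation of block order $d$ attaining the SDP bound on all $\Sigma$-QOPs. Then*

$$3k+3\le d(k)\le3+Ck\log(k+1).$$

## 5 Concluding discussions

(A) The agreement between the SOCP and SDP bounds found in [17] is the case $k=0$ of a result for all sign patterns. A bound on the number of disjoint frustrated cycles bounds the required order of principal submatrices, even when no small set of variables meets all those cycles. The result is structural. Our constant $C$ is very large, and the relaxation has $n^{O(d)}$ blocks, so we claim no computational advantage over solving (3).

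(B) There is also a consequence for linear programming. For QOPs in $\pm1$ variables, consistent probability distributions on all sets of $d$ variables define a $d$-locally positive semidefinite moment matrix. Hence, if the quadratic terms conform to a pattern with $\nu(\Sigma)\le k$, the Sherali–Adams relaxation on sets of $3+O(k\log(k+1))$ variables is at least as strong as (3). O'Donnell and Schramm [19] showed that such relaxations can reproduce spectral bounds approximately. Here there is no loss.

(C) Three questions remain open. We do not know whether the logarithm in Theorem 3.1 is necessary. We have not proved the converse of Section 4 when the linear terms also have prescribed signs. Finally, Theorem 4.2 expresses the optimal block order through factor width, but we do not have a purely graph-theoretic characterization of the patterns of bounded width. Corollary 3.9 gives a sufficient condition.
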